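# Commitment to Quantum States over Noisy Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many qubits can be committed per use of a noisy quantum channel whose environment neither party can access. We consider noninteractive protocols with preshared entanglement of rate $E$, in which the sender opens by transferring a quantum register noiselessly. We obtain a single-letter capacity formula for every finite-dimensional channel and every $E\ge0$. For channels that are injective as linear maps, the capacity is $\max\min\{E+\frac12I(R;B),\frac12I(R;W)\}$, where the maximum is over input states, $R$ purifies the input, $B$ is the output, and $W$ is the environment. Thus, without entanglement, the $d$-dimensional erasure channel has capacity $\min\{\epsilon,1-\epsilon\}\log d$, even when its quantum capacity is zero. If the opening must be classical, we show that no channel with input dimension $d$ exceeds the rate $(\log d+E)/3$, and we determine the capacity of the erasure channel at every entanglement rate.

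## I. Introduction

A commitment lets Alice fix a message that Bob cannot read until she opens it, and that she cannot alter in the meantime. Noiseless quantum communication does not provide this with information-theoretic security [2], but noise does [3]. The optimal number of committed bits per channel use was found for classical channels in [4], and for noninteractive protocols over classical–quantum channels in [4], [5]. Chou [1] recently treated channels that apply a random Heisenberg–Weyl operator, indexed by $Z$, and give Bob a correlated flag $F$. Under a Fourier condition, their noninteractive capacity with entanglement rate $E$ is $\min\{H(Z|F),\log d+E\}$.

The message in these works is a classical string. However, the binding condition of [1] says that the message can be extracted from Bob's systems together with the channel environment, and this condition also makes sense for a quantum state. We therefore ask how many *qubits* can be committed per channel use.

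The usual way to commit to a state is to send it under a quantum one-time pad and commit to the key [6]. This requires transmitting the encrypted qubits, so one might expect the answer to involve the quantum capacity, for which no general single-letter formula is known. Our main result shows that it does not, provided that the opening may be quantum. For an injective channel, the noninteractive capacity without entanglement is
$$\tfrac12\max_\rho\ \min\{I(R;B),\,I(R;W)\}.$$
This expression is symmetric in the receiver and the environment, and it can be positive for entanglement-breaking channels. Theorem 1 gives the formula for all finite-dimensional channels and all entanglement rates.

For achievability, Alice shares the message among Bob, the environment, and a register that she keeps, so that any two of them can recover it. The main difficulty is that a dishonest Alice need not prepare such a sharing, and the noise may erase the observables that would expose her. We show that, once redundant inputs are removed, an arbitrarily small perturbation of the code makes it testable through the channel. An outer stabilizer code then turns this test into security against arbitrary quantum attacks. The converse consists of two dual entropy inequalities.

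We also study classical openings, as in [1]. Here the quantum capacity does limit the rate, and each committed qubit uses at least three qubits of channel input or entanglement. For the channels in the main result of [1], we show that the capacity is $\min\{\frac12H(Z|F),\frac13(\log d+E)\}$ whenever $E\ge\frac12\log d$.

*Comparison with the most closely related work.* Gunn, Ju, Ma, and Zhandry [6] formalized commitments to quantum states, gave an extraction-based definition of binding, and observed a duality between hiding and binding. Their constructions rest on computational assumptions. Qubit commitment has also been studied through quantum masking [7], and with a trusted initializer [8]. The relation between masking and $(2,3)$-threshold secret sharing [10] is discussed in [9]. Rates over noisy channels have been obtained for quantum secret sharing [11] and for oblivious transfer of quantum states [12], which are different tasks. We know of no earlier capacity theorem for commitment to quantum states.

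Several of our tools are borrowed. The random code follows the father protocol [13] and is analyzed by decoupling [14], applied blockwise as in [15]. The removal of redundant inputs is a finite-dimensional form of Hamana's injective envelope [16]. The perturbation resembles a two-step history state [17].

Section II fixes notation, Section III defines the problem, and Section IV states the main results. Sections V and VI prove achievability and the converse. Section VII treats classical openings, and Section VIII concludes.

## II. Notation

Systems are finite-dimensional, $|A|$ is the dimension of $A$, and logarithms are binary. We write $\pi$ for a maximally mixed state, $\Phi$ for a maximally entangled state, $h_2$ for the binary entropy, and $[u]^+\triangleq\max\{u,0\}$. Identity factors are omitted. The norm $\|\cdot\|$ is the operator norm, and distances between maps are in diamond norm. A channel is *constant* if its output does not depend on its input. For standard facts on entropies and typicality, see [19].

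For an operator $\xi^{RY}$, let $\xi^\circ\triangleq\xi^{RY}-\pi^R\otimes\xi^Y$. The map $\xi\mapsto\xi^\circ$ is an orthogonal projection for the Hilbert–Schmidt norm $\|\cdot\|_2$.

We use the continuity of isometric extensions [18]. Suppose that two channels are $\theta$-close and $G$ is an isometric extension of the first. Then, after enlarging the environment, the second has an extension within $\sqrt\theta$ of $G$. We need two cases.

- **(F1)** If $G:MJ\to MY$ extends a channel $MJ\to M$ that is $\theta$-close to $\operatorname{Tr}_J$, then $\|G-I^M\otimes g\|\le\sqrt\theta$ for some isometry $g:J\to Y$.
- **(F2)** If $G:M\to YY'$ extends a channel $M\to Y$ that is $\theta$-close to a constant channel, then $\|G-U(I^M\otimes|\tau\rangle^{\bar YY})\|\le\sqrt\theta$ for some pure state $|\tau\rangle$ and some isometry $U:M\bar Y\to Y'$. In particular, $M$ can be recovered from $Y'$ with error at most $2\sqrt\theta$.

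For $d$ a power of a prime $p$, the Heisenberg–Weyl operators on $\ell$ qudits are denoted by $\mathsf W_z$, $z\in\mathbb F_d^{2\ell}$. As in [1], $[\cdot,\cdot]$ is the symplectic form and $\chi$ is the canonical additive character of $\mathbb F_d$.

## III. Problem Statement

### A. Channel model

Let $\mathcal N:A\to B$ be a channel with isometric extension $V_{\mathcal N}:A\to BW$. Neither party has access to $W$.

A *block channel* is a channel with a decomposition $A=\bigoplus_{x\in\mathcal X}A_x$ such that $\mathcal N(\rho)=\sum_x\mathcal N(P_x\rho P_x)$, where $P_x$ projects onto $A_x$. Its restriction to $A_x$ is denoted by $\mathcal N_x$. Every channel is a block channel with a single block.

**Definition 1.** A block channel is *nonredundant* if, for each $x$, the inclusion is the only channel $\mathcal T:A_x\to A$ with $\mathcal N\circ\mathcal T=\mathcal N_x$. Channels $\mathcal N$ and $\mathcal N'$ are *equivalent* if $\mathcal N'=\mathcal N\circ\mathcal C$ and $\mathcal N=\mathcal N'\circ\mathcal D$ for some channels $\mathcal C,\mathcal D$. A *reduced form* of $\mathcal N$ is a nonredundant block channel equivalent to it.

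For one-dimensional blocks, this is the nonredundancy condition of [4]. An injective channel is nonredundant with a single block.

**Lemma 1.** Every channel has a reduced form.

*Proof.* See Appendix A. ∎

### B. Commitment protocols

**Definition 2.** An $(n,k,K)$ noninteractive state commitment protocol over $\mathcal N$ consists of:

- A message system $M$ with $\log|M|=k$.
- A preshared pure state on $E_AE_B$ with $|E_B|\le K$.
- A commit channel $\mathsf{Com}:ME_A\to A^nD$. Alice sends $A^n$ through $\mathcal N^{\otimes n}$ and keeps the *decommitment* $D$. Bob stores $V\triangleq B^nE_B$. There is no other communication in this phase.
- A completely positive, trace-nonincreasing map $\mathsf{Ver}:VD\to M$. To reveal, Alice transfers $D$ noiselessly. The map $\mathsf{Ver}$ gives Bob's output when he accepts, and the missing trace is the probability that he rejects.

Below, we absorb the preshared state into $\mathsf{Com}$ and regard it as a channel $M\to A^nE_BD$.

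**Definition 3.** The protocol has errors $(\alpha,\beta,\gamma)$ if the following conditions hold.

1. *Correctness.* $\mathsf{Ver}\circ\mathcal N^{\otimes n}\circ\mathsf{Com}$ is $\alpha$-close to the identity.
2. *Hiding.* $\operatorname{Tr}_D\circ\,\mathcal N^{\otimes n}\circ\mathsf{Com}$ is $\beta$-close to a constant channel.
3. *Binding.* Let $\rho^{R_AVW^n}$ result from any dishonest commit strategy, where $R_A$ is Alice's memory. There exist a channel $\mathsf{Ext}:VW^n\to MT$ and an operator $0\le\Lambda^{TD}\le I$ such that, for every reveal strategy $\mathsf{Rev}:R_A\to DR_A'$,
$$\Big\|\mathsf{Ver}\circ\mathsf{Rev}(\rho^{R_AV})-\operatorname{Tr}_{TD}\big[\Lambda\,(\mathsf{Rev}\otimes\mathsf{Ext})(\rho)\big]\Big\|_1\le\gamma .\tag{1}$$

**Remark 1.** The second operator in (1) describes an ideal experiment. A message is extracted and set aside before Alice chooses how to reveal. Acceptance is then decided without touching that message, and on acceptance Bob receives it. The comparison includes Alice's remaining memory $R_A'$. It also controls the rejecting branch, because $R_A'$ has the same total marginal in both experiments.

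**Definition 4.** The capacity $Q_{\rm com}(E;\mathcal N)$ is the supremum of $\liminf k_n/n$ over sequences of $(n,k_n,K_n)$ protocols with vanishing errors and $\limsup n^{-1}\log K_n\le E$. When $K_n=1$ is required, we write $Q_{\rm com}(\mathcal N)$.

## IV. Main Results

For a block channel, let $V_x:A_x\to BW$ be an isometric extension of $\mathcal N_x$. A distribution $P_X$ and pure states $\psi_x^{RA_x}$ define
$$\omega^{XRBW}\triangleq\sum_xP_X(x)\,|x\rangle\!\langle x|\otimes V_x\psi_xV_x^\dagger .\tag{2}$$

**Theorem 1.** For every finite-dimensional channel $\mathcal N$ and every $E\ge0$,
$$Q_{\rm com}(E;\mathcal N)=\max_\omega\ \min\Big\{E+\tfrac12I(R;B|X),\ \ \tfrac12H(X|B)+\tfrac12I(R;W|X)\Big\},\tag{3}$$
where $\omega$ ranges over the states (2) of any fixed reduced form of $\mathcal N$. Moreover, $Q_{\rm com}(\mathcal N)=Q_{\rm com}(0;\mathcal N)$, and every rate below capacity is achievable with exponentially small errors.

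*Proof.* See Sections V and VI. ∎

Since $\omega$ is pure given $X$, we have
$$I(R;B|X)=H(B|X)+H(B|XW),\qquad I(R;W|X)=H(W|X)+H(W|XB).\tag{4}$$
Hence both terms in (3) are concave in $\omega^{XBW}$.

We first record the two extreme cases of the block structure.

**Corollary 1.** (i) If $\mathcal N$ is nonredundant with a single block, and in particular if it is injective, then
$$Q_{\rm com}(E;\mathcal N)=\max_{\psi^{RA}}\min\{E+\tfrac12I(R;B),\ \tfrac12I(R;W)\}.$$
If the complementary channel $\mathcal N^c$ also has this property, then $Q_{\rm com}(\mathcal N)=Q_{\rm com}(\mathcal N^c)$.

(ii) For a nonredundant classical–quantum channel,
$$Q_{\rm com}(E;\mathcal N)=\min\{E,\ \tfrac12\max_{P_X}H(X|B)\}.$$

We next consider the channels of [1]. For a distribution $q$ of $(F,Z)$ on $\mathcal F\times\mathbb F_d^2$, let
$$\mathcal N_q(\rho)\triangleq\sum_{f,z}q(f,z)\,|f\rangle\!\langle f|\otimes\mathsf W_z\rho\mathsf W_z^\dagger .$$
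Let $\mathcal S_q$ be the set of $u\in\mathbb F_d^2$ such that $\sum_zq(f,z)\chi([u,z])\ne0$ for some $f$.

**Corollary 2.** If $\operatorname{span}_{\mathbb F_p}\mathcal S_q=\mathbb F_d^2$, then
$$Q_{\rm com}(E;\mathcal N_q)=\min\{\tfrac12H(Z|F),\ \log d+E-\tfrac12H(Z|F)\}.$$

*Proof.* Suppose that $\mathcal N_q\circ\mathcal T=\mathcal N_q$. Then $\mathcal T^\dagger$ fixes the range of $\mathcal N_q^\dagger$, which contains $\mathsf W_u$ for all $u\in\mathcal S_q$. A unitary fixed by a unital completely positive map lies in its multiplicative domain [20]. Hence $\mathcal T^\dagger$ fixes all products of these operators. By the span condition, $\mathcal T$ is the identity, so Corollary 1(i) applies.

Both mutual informations are concave in the input state and invariant under Heisenberg–Weyl conjugation. The input $\pi$ is therefore optimal. It gives $I(R;FB)=2\log d-H(Z|F)$ and $I(R;W)=H(Z|F)$. ∎

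**Remark 2.** Let $\mathcal S_q=\mathbb F_d^2$, so that the string commitment capacity is $\min\{H(Z|F),\log d+E\}$ [1]. Then $Q_{\rm com}$ is exactly half of this value when $H(Z|F)\le\log d+E$. Beyond that threshold, the string capacity is constant in $H(Z|F)$, whereas $Q_{\rm com}$ decreases.

The erasure channel $\mathcal E_{\epsilon,d}$, $0<\epsilon<1$, can be written in the form $\mathcal N_q$ with $\mathcal S_q=\mathbb F_d^2$ and $H(Z|F)=2\epsilon\log d$ [1]. The qubit depolarizing channel $\rho\mapsto(1-s)\rho+s\pi$, $0<s<1$, also satisfies the Fourier condition.

**Corollary 3.** For $d$ a prime power and $0<\epsilon<1$,
$$Q_{\rm com}(E;\mathcal E_{\epsilon,d})=\min\{\epsilon\log d,\ (1-\epsilon)\log d+E\}.$$
Without entanglement, the qubit depolarizing channel has capacity $\frac12\min\{H_s,2-H_s\}$, where $H_s\triangleq H(1-\frac{3s}4,\frac s4,\frac s4,\frac s4)$. This is positive for all $0<s<1$, including the entanglement-breaking range $2/3\le s<1$.

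Since the erasure channel is injective and unitarily covariant, Corollary 1(i) gives the same erasure formula for every integer $d\ge2$.

## V. Achievability of Theorem 1

Section V-A defines inner codes, which meet the three security requirements approximately. Section V-B converts an inner code into a protocol, and Section V-C constructs inner codes. Section V-D incorporates entanglement and derives the rates.

### A. Inner codes

**Definition 5.** A *$\theta$-code* for a channel $\mathcal M:A\to B$ is an isometry $S:MJ\to AD$, with $|M|$ a prime power, such that $\mathcal S\triangleq S(\cdot)S^\dagger$ satisfies:

- **(C1)** For some channel $\mathsf{dec}:BD\to M$, the map $\mathsf{dec}\circ\mathcal M\circ\mathcal S$ is $\theta$-close to $\operatorname{Tr}_J$.
- **(C2)** For some channel $\mathsf{ext}:A\to M$, the map $\mathsf{ext}\circ\operatorname{Tr}_D\circ\,\mathcal S$ is $\theta$-close to $\operatorname{Tr}_J$.
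- **(C3)** The map $\rho\mapsto\mathcal M(\operatorname{Tr}_D\mathcal S(\rho\otimes\pi^J))$ is $\theta$-close to a constant channel.
- **(C4)** Let $\sigma_0\triangleq\mathcal S(\pi^{MJ})$. Every state $\sigma^{AD}$ with $\mathcal M(\sigma)=\mathcal M(\sigma_0)$ is supported on $\Pi\triangleq SS^\dagger$.

Condition (C4) gives Bob an observable that detects departures from the code.

**Lemma 2.** For every $\theta$-code with $\theta>0$, there is a Hermitian operator $h$ on $BD$ such that $\mathcal M^\dagger(h)\ge I-\Pi$ and $S^\dagger\mathcal M^\dagger(h)S\le\theta I$.

*Proof.* Let
$$f(\sigma,h_0)\triangleq\operatorname{Tr}[(I-\Pi)\sigma]-\operatorname{Tr}[h_0\mathcal M(\sigma-\sigma_0)].$$
By (C4), $\max_\sigma\inf_{h_0}f=0$. The set of states is compact and $f$ is affine in each argument, so the minimax theorem gives $h_0$ with $\max_\sigma f\le\theta'\triangleq\theta/\operatorname{Tr}\Pi$.

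Set $h\triangleq h_0+(\theta'-\operatorname{Tr}[h_0\mathcal M(\sigma_0)])I$. Then $\mathcal M^\dagger(h)\ge I-\Pi$ and $\operatorname{Tr}[\mathcal M^\dagger(h)\sigma_0]=\theta'$. Thus $S^\dagger\mathcal M^\dagger(h)S$ is positive with trace $\theta$. ∎

### B. From inner codes to protocols

Call a protocol over $N$ uses of $\mathcal M$, with $K=1$ and message system $L$, *uniformly binding* with error $\gamma$ if there are a channel $\mathsf{Ext}_0:A^N\to LT$ and an operator $0\le\Lambda^{TD}\le I$ such that
$$\big\|\mathsf{Ver}\circ\mathcal M^{\otimes N}-\operatorname{Tr}_{TD}[\Lambda\,\mathsf{Ext}_0(\cdot)]\big\|_\diamond\le\gamma .\tag{5}$$
This implies (1), since the extractor can first invert the channel isometry.

**Lemma 3.** Let $0<\delta\le1/100$, $\eta\triangleq4^{-1/\delta}$, and $\theta\triangleq\eta^2/9$. Suppose that $\mathcal M$ has a $\theta$-code. Then there are uniformly binding protocols over $N$ uses of $\mathcal M$, with $K=1$ and errors $2^{-\Omega(N)}$, whose rate is at least
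$$\big(1-12\delta-h_2(6\delta)-o(1)\big)\log|M|.$$

*Proof.* **Outer code.** Let $t\triangleq\lfloor\delta N\rfloor$. By the quantum Gilbert–Varshamov bound [21], there is a stabilizer code on $M^N$ with the stated rate and distance greater than $6t$. Let $\mathsf{Enc}:L\to M^N$ be its encoding isometry. For each syndrome $s$, choose an error $e(s)$ of minimum weight with that syndrome. Define a unitary $U:M^N\to L\Sigma$ by
$$U^\dagger(|\psi\rangle|s\rangle)\triangleq\mathsf W_{e(s)}\mathsf{Enc}|\psi\rangle .$$
Let $\Omega_1$ project $\Sigma$ onto the syndromes for which $e(s)$ has weight at most $t$.

Say that an operator $O$ has *weight at most $w$* if it is a sum of terms $\mathsf W_e\otimes O_e$, where $e$ has weight at most $w$ and $O_e$ acts on systems other than $M^N$. We claim that
$$O\text{ has weight at most }2t\quad\Longrightarrow\quad\Omega_1UOU^\dagger=I^L\otimes O'\ \text{ for some }O'.\tag{6}$$
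It suffices to consider $O=\mathsf W_e$. Suppose that it maps syndrome $s$ to a syndrome $s'$ accepted by $\Omega_1$. By minimality, $e(s)$ has weight at most $3t$. Hence $\mathsf W_{e(s')}^\dagger\mathsf W_e\mathsf W_{e(s)}$ has zero syndrome and weight at most $6t$, so it acts on the code as a scalar. This proves (6).

**Protocol.** Alice applies $\mathsf{Enc}$, and then applies $\rho\mapsto\mathcal S(\rho\otimes\pi^J)$ to each of the $N$ systems. She sends $A^N$ and keeps $D^N$.

After receiving $D^N$, Bob processes each pair $B_iD_i$ independently.

- With probability $1-\theta$, he applies $\mathsf{dec}$ and records the score $0$.
- With probability $\theta$, he measures the observable $h$ of Lemma 2, records the outcome divided by $\theta$ as the score, and prepares $M_i$ in a fixed state.

He then applies $U$. He accepts and outputs $L$ if the syndrome passes $\Omega_1$ and the total score is at most $\delta N/2$.

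**One block.** Let $G:AD\to MY$ be an isometric extension of $\mathcal M$ followed by Bob's processing of one block. The score is an observable $\Gamma$ on $Y$ with $G^\dagger\Gamma G=\mathcal M^\dagger(h)$. Let $\Omega_2$ be the spectral projector of $\sum_i\Gamma_i$ onto values at most $\delta N/2$. Then $\mathsf{Ver}\circ\mathcal M^{\otimes N}$ is obtained by applying $\Omega_1\Omega_2UG^{\otimes N}$ and discarding everything except $L$.

Let $G':A\to MT$ be an isometric extension of $\mathsf{ext}$. By (C1), the channel $MJ\to M$ extended by $GS$ is $3\theta$-close to $\operatorname{Tr}_J$. Using also (C2) and (F1), we obtain isometries $g:J\to Y$ and $g':J\to TD$ with
$$\|GS-I^M\otimes g\|\le\sqrt{3\theta},\qquad\|G'S-I^M\otimes g'\|\le\sqrt\theta .\tag{7}$$
Choose $c\ge1$ such that $e^{u\Gamma}\le I+u\Gamma+cu^2I$ for $|u|\le1$, and set $\lambda\triangleq\delta/(8c)$. These constants do not depend on $N$. Note that $\theta\le\eta\le\delta/4$.

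**Correctness.** By Lemma 2,
$$(GS)^\dagger e^{\lambda\Gamma}GS\le e^{\lambda\theta+c\lambda^2}I .$$
Taking tensor powers and applying Markov's inequality, the score test fails with probability at most $e^{-\lambda\delta N/8}$ on every state of $(MJ)^N$.

Next, expand $(GS)^{\otimes N}$ using $GS=I\otimes g+(GS-I\otimes g)$. By (7), the terms with more than $t$ factors of the second kind have total norm at most $2^N\eta^{\delta N}=2^{-N}$. The remaining terms form an operator of weight at most $t$. On the code, this operator produces only syndromes accepted by $\Omega_1$, and by (6) it leaves $L$ unchanged. Hence $\alpha=2^{-\Omega(N)}$.

**Hiding.** Write the channel in (C3) as $\mathcal K+\mathcal R$, where $\mathcal K$ is constant and $\|\mathcal R\|_\diamond\le\theta$, and expand its $N$th tensor power. The terms with more than $t$ factors $\mathcal R$ have total norm at most $2^N\theta^{\delta N}\le2^{-N}$. Each other term depends only on a marginal of the encoded state on at most $t$ systems. Such a marginal is independent of the message, since $t$ is less than the distance. Hence $\beta\le2^{1-N}$.

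**Binding.** Define
$$C\triangleq GG'^\dagger:MTD\to MY,\qquad P\triangleq g'g'^\dagger,\qquad C_0\triangleq gg'^\dagger,\qquad\Delta\triangleq CP-I^M\otimes C_0 .$$
Then $C$ is a contraction and $G=CG'$. By (7),
$$\|\Delta\|\le\sqrt{3\theta}+\sqrt\theta\le\eta,\qquad\|G'\Pi G'^\dagger-P\|\le2\sqrt\theta\le\eta .\tag{8}$$
We have
$$\begin{aligned}
C^\dagger e^{-\lambda\Gamma}C
&\overset{(a)}\le G'\big[(1-\lambda+c\lambda^2)I+\lambda\Pi\big]G'^\dagger\\
&\overset{(b)}\le(1+\lambda\eta+c\lambda^2)I-\lambda(I-P)\\
&\overset{(c)}\le e^{\lambda\eta+c\lambda^2}e^{-\lambda(I-P)},
\end{aligned}$$
where (a) follows from Lemma 2, (b) from (8) and $G'G'^\dagger\le I$, and (c) from $1+u\le e^u$.

Let $P_{\le t}$ be the spectral projector of $\sum_i(I-P_i)$ onto values at most $t$. Tensor products preserve inequalities between positive operators, and $\Omega_2\le e^{\lambda\delta N/2}(e^{-\lambda\Gamma})^{\otimes N}$. Therefore,
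$$\|\Omega_2C^{\otimes N}(I-P_{\le t})\|^2\le e^{N(\lambda\delta/2+\lambda\eta+c\lambda^2-\lambda\delta)}\le e^{-\lambda\delta N/8}.\tag{9}$$

Now expand $C^{\otimes N}$ using $C=I^M\otimes C_0+\Delta+C(I-P)$. Since $C_0P=C_0$ and $\Delta P=\Delta$, multiplying on the right by $P_{\le t}$ retains exactly the terms with at most $t$ factors $C(I-P)$. Among these, the terms with more than $t$ factors $\Delta$ have total norm at most $3^N\eta^{\delta N}=(3/4)^N$. The others form an operator of weight at most $2t$.

By (6) and (9), there is thus an operator $O':\Sigma T^ND^N\to\Sigma Y^N$ with
$$\|\Omega_1\Omega_2UC^{\otimes N}U^\dagger-I^L\otimes O'\|\le\nu\triangleq e^{-\lambda\delta N/16}+(3/4)^N .$$
The operator $O''\triangleq O'/(1+\nu)$ is a contraction. Multiplying on the right by $UG'^{\otimes N}$ gives
$$\|\Omega_1\Omega_2UG^{\otimes N}-(I^L\otimes O'')\,UG'^{\otimes N}\|\le2\nu .$$
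Hence (5) holds with $\gamma=4\nu$, where $\mathsf{Ext}_0$ applies the isometry $UG'^{\otimes N}$ and $\Lambda=O''^\dagger O''$. ∎

### C. Construction of inner codes

We use three auxiliary lemmas. The first is where nonredundancy enters. For a block channel, let $\phi_x$ be maximally entangled between $A_x$ and a copy $\bar A_x$.

**Lemma 4.** A block channel $\mathcal N$ is nonredundant if and only if, for every $x$, the only state $\sigma^{A\bar A_x}$ with $\mathcal N(\sigma)=\mathcal N(\phi_x)$ is $\phi_x$. Tensor products of nonredundant block channels are nonredundant.

*Proof.* Any such $\sigma$ has marginal $\pi$ on $\bar A_x$, so it is the Choi state of a channel $A_x\to A$. This gives the first claim.

For a tensor product, apply the first claim to the marginal of $\sigma$ on each factor. Each marginal equals the corresponding pure state $\phi_{x_i}$, so $\sigma$ is their product. ∎

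The next two lemmas are standard decoupling estimates [14], proved in Appendix B.

**Lemma 5.** Let $U:MA_0\to\hat A$ be a Haar-random unitary with $|\hat A|\ge2$, and let $G:\hat A\to YY'$ be a contraction. Then $\xi\triangleq\operatorname{Tr}_{Y'}[GU(\Phi^{RM}\otimes\pi^{A_0})U^\dagger G^\dagger]$ satisfies
$$\mathbb E\|\xi^\circ\|_2^2\le\frac2{|A_0|}\,\big\|\operatorname{Tr}_Y[G\pi G^\dagger]\big\| .$$

**Lemma 6.** Suppose that a channel has even input dimension and that its Choi state satisfies $\|\xi^\circ\|_1\le\theta$. Then its restriction to some subspace of half the dimension is $2\sqrt{2\theta}$-close to a constant channel.

**Lemma 7.** Let $\mathcal N$ be a nonredundant block channel, let $\omega$ be as in (2), and let
$$0<2r<\min\{I(R;B|X),\ H(X|B)+I(R;W|X)\}.$$
For every $\theta>0$, there is an $\ell$ such that $\mathcal N^{\otimes\ell}$ has a $\theta$-code with $\log|M|\ge\ell r$.

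*Proof.* Let $\rho_x\triangleq\psi_x^{A_x}$. By continuity, we may assume that $\bigoplus_xP_X(x)\rho_x$ has rational eigenvalues. Let $\ell\to\infty$ through multiples of their common denominator. Let $\mathcal J\subseteq\mathcal X^\ell$ be the type class of $P_X$, so that $|\mathcal J|=2^{\ell H(X)+o(\ell)}$. For $\mathbf x\in\mathcal J$, write $A_{\mathbf x},\rho_{\mathbf x},V_{\mathbf x},\phi_{\mathbf x}$ for the corresponding tensor products. We write $u\lesssim2^{\ell a}$ if $u\le2^{\ell a+o(\ell)}$. All estimates are uniform in $\mathbf x$.

**Typical subspaces.** The product eigenvectors of $\rho_{\mathbf x}$ of the exact conditional type have eigenvalue $2^{-\ell H(R|X)}$. Their number is $2^{\ell H(R|X)}$ up to a polynomial factor. Round this number down to a power of two, and let $\hat A_{\mathbf x}\subseteq A_{\mathbf x}$ be spanned by that many of them. Its maximally mixed state satisfies
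$$\pi_{\mathbf x}\le\operatorname{poly}(\ell)\,\rho_{\mathbf x}.\tag{10}$$

Let $P^B_{\mathbf x}$, $P^W_{\mathbf x}$, and $P^B$ be the spectral projectors of $\bigotimes_i\omega^B_{x_i}$, $\bigotimes_i\omega^W_{x_i}$, and $(\omega^B)^{\otimes\ell}$ onto the eigenvalues whose negative logarithms are within $\ell^{2/3}$ of $\ell H(B|X)$, $\ell H(W|X)$, and $\ell H(B)$, respectively. By Hoeffding's inequality, each has probability $1-e^{-\Omega(\ell^{1/3})}$ in the state $V_{\mathbf x}\rho_{\mathbf x}V_{\mathbf x}^\dagger$. By (10), each has probability $1-o(1)$ in $V_{\mathbf x}\pi_{\mathbf x}V_{\mathbf x}^\dagger$.

Let $|M_0|=2^{\lceil\ell r\rceil+2}$. Since $r<H(R|X)$, for large $\ell$ there is a system $A_0$ with $|M_0||A_0|=|\hat A_{\mathbf x}|$. For a unitary $U_{\mathbf x}:M_0A_0\to\hat A_{\mathbf x}$, apply $V_{\mathbf x}U_{\mathbf x}$ to $\Phi^{R_0M_0}\otimes\pi^{A_0}$, and define two subnormalized states:

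- $\xi_{\mathbf x}$ is the marginal on $R_0W^\ell$ after projecting with $P^B_{\mathbf x}\otimes P^W_{\mathbf x}$;
- $\zeta_{\mathbf x}$ is the marginal on $R_0B^\ell$ after projecting with $P^B\otimes P^W_{\mathbf x}$.

By gentle measurement, they are within $o(1)$ of the unprojected marginals in trace norm, for every $U_{\mathbf x}$. By Lemma 5, (10), and Markov's inequality, we can fix $U_{\mathbf x}$ so that both
$$\|\xi_{\mathbf x}^\circ\|_2^2\lesssim2^{\ell(r-H(R|X)-H(B|X))},\qquad\|\zeta_{\mathbf x}^\circ\|_2^2\lesssim2^{\ell(r-H(R|X)-H(W|X))}.\tag{11}$$

**Decoding.** The rank of $\xi_{\mathbf x}^\circ$ is $\lesssim2^{\ell(r+H(W|X))}$, so (11) gives
$$\|\xi_{\mathbf x}^\circ\|_1^2\lesssim2^{\ell(2r-I(R;B|X))}\to0 .$$
Let $|M_1|=|M_0|/2$. Lemma 6 gives an isometry $\iota_{\mathbf x}:M_1\to M_0$ after which the channel to $W^\ell$ is $o(1)$-close to a constant channel. Define
$$S_{\mathbf x}|\psi\rangle\triangleq U_{\mathbf x}\big(\iota_{\mathbf x}|\psi\rangle\otimes|\Phi\rangle^{A_0D_0}\big).$$
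By (F2), the message can be recovered from $B^\ell D_0$ with error $o(1)$ when $\mathbf x$ is known. This remains true if $\iota_{\mathbf x}$ is preceded by a unitary or restricted to a subspace.

**Hiding.** The Choi state of $\mathcal N^{\otimes\ell}(\operatorname{Tr}_{D_0}S_{\mathbf x}(\cdot)S_{\mathbf x}^\dagger)$ is within $o(1)$ of
$$\tilde\zeta_{\mathbf x}\triangleq2\,\iota_{\mathbf x}^{\mathsf T}\zeta_{\mathbf x}\bar\iota_{\mathbf x},$$
where the transposed and conjugated isometries act on the reference. Moreover, $\|\tilde\zeta_{\mathbf x}^\circ\|_2\le2\|\zeta_{\mathbf x}^\circ\|_2$.

Precede each $\iota_{\mathbf x}$ by an independent, uniformly random Pauli operator. The operators $\tilde\zeta_{\mathbf x}^\circ$ become independent with mean zero, and their norms do not change. For some choice of the Pauli operators, $\tilde\zeta\triangleq|\mathcal J|^{-1}\sum_{\mathbf x}\tilde\zeta_{\mathbf x}$ therefore satisfies
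$$\|\tilde\zeta^\circ\|_2^2\le\frac4{|\mathcal J|}\max_{\mathbf x}\|\zeta_{\mathbf x}^\circ\|_2^2 .$$
All the terms are supported on $I\otimes P^B$. Hence, by (11),
$$\|\tilde\zeta^\circ\|_1^2\lesssim2^{\ell(2r+H(B)-H(X)-H(R|X)-H(W|X))}=2^{\ell(2r-H(X|B)-I(R;W|X))}\to0 .$$
By Lemma 6, there is a subspace $M\subseteq M_1$ of dimension $2^{\lceil\ell r\rceil}$ on which the channel to $B^\ell$, averaged over $\mathbf x$, is $o(1)$-close to a constant channel. We restrict every $S_{\mathbf x}$ to $M$.

**Perturbation.** To obtain (C4), we add a branch of small amplitude in which the channel input is maximally entangled with the decommitment. Let $J$ have basis $\mathcal J$, and set
$$D_1\triangleq\bar A^\ell M,\qquad D\triangleq J\otimes(D_0\oplus D_1).$$
With $\mu\triangleq1/\ell$, define
$$S\big(|\psi\rangle|\mathbf x\rangle\big)\triangleq|\mathbf x\rangle\otimes\Big(\sqrt{1-\mu}\;S_{\mathbf x}|\psi\rangle\ \oplus\ \sqrt\mu\;|\phi_{\mathbf x}\rangle|\psi\rangle\Big).\tag{12}$$

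If $\mu$ is replaced by $0$, then (C1) holds with error $o(1)$, because the decoder can read $\mathbf x$ from $D$. So does (C3), by the preceding step. Condition (C2) holds exactly: the subspaces $\hat A_{\mathbf x}$ are orthogonal, so the extractor can measure $\mathbf x$ and invert $U_{\mathbf x}$ and $\iota_{\mathbf x}$. Restoring $\mu$ changes $S$ by at most $\sqrt{2\mu}$. Hence (C1)–(C3) hold for large $\ell$.

To prove (C4), let $\mathcal N^{\otimes\ell}(\sigma)=\mathcal N^{\otimes\ell}(\sigma_0)$. In particular, $\sigma^D=\sigma_0^D$. Let
$$v=\sum_{\mathbf x}|\mathbf x\rangle\otimes(v_{\mathbf x,0}\oplus v_{\mathbf x,1})$$
be a vector in the support of $\sigma$.

Compress $D$ to $|\mathbf x\rangle\otimes D_1$ and trace out its factor $M$. This operation commutes with the channel and maps $\sigma_0$ to a positive multiple of $\phi_{\mathbf x}$. By Lemma 4, it maps $\sigma$ to the same operator. Hence $v_{\mathbf x,1}=|\phi_{\mathbf x}\rangle|m_{\mathbf x}\rangle$ for some vector $|m_{\mathbf x}\rangle\in M$.

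Next, define $L_{\mathbf x}:D_1\to D_0$ by
$$L_{\mathbf x}\big(|i\rangle|\psi\rangle\big)\triangleq\sqrt{|A_{\mathbf x}|}\,\big(\langle i|\otimes I^{D_0}\big)S_{\mathbf x}|\psi\rangle,$$
where $\{|i\rangle\}$ extends the Schmidt basis of $\phi_{\mathbf x}$. Then $L_{\mathbf x}|\phi_{\mathbf x}\rangle|\psi\rangle=S_{\mathbf x}|\psi\rangle$. The operator
$$v\longmapsto\sqrt\mu\,v_{\mathbf x,0}-\sqrt{1-\mu}\,L_{\mathbf x}v_{\mathbf x,1}$$
acts on $D$ alone and annihilates the support of $\sigma_0$. Since $\sigma^D=\sigma_0^D$, it also annihilates the support of $\sigma$. Thus $v_{\mathbf x,0}=\sqrt{(1-\mu)/\mu}\,S_{\mathbf x}|m_{\mathbf x}\rangle$ for all $\mathbf x$, and $v$ lies in the range of (12). ∎

### D. Achievable rates

Because of hiding, preshared entanglement can replace a noiseless quantum channel in the commit phase.

**Lemma 8.** Suppose that a uniformly binding protocol with errors $(\alpha,\beta,\gamma)$ and no entanglement uses $\mathcal N^{\otimes n}$ together with a noiseless $K$-dimensional channel. Then there is an $(n,k,K)$ protocol over $\mathcal N$, with the same message and verifier, whose errors are $(\alpha+2\sqrt\beta,\ \beta+2\sqrt\beta,\ \gamma)$.

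*Proof.* Call the noiseless system $E_B$. By hiding, the channel $M\to E_B$ is $\beta$-close to a constant channel. By (F2), the commit channel is $2\sqrt\beta$-close to one in which Alice acts only on $M$ and on her share of a fixed pure state on $E_AE_B$. Use this as the preshared state. Binding is unaffected, because (5) covers all joint states of $A^nE_BD$ and Alice's memory. ∎

Let $\mathcal N'=\mathcal N\circ\mathcal C$ be a reduced form, with $\mathcal N=\mathcal N'\circ\mathcal D$. Let $\omega$ attain the maximum in (3), and let $r>0$ be smaller than that maximum. Choose integers $a\ge1$ and $b\ge0$ with
$$b/a\le E,\qquad r<b/a+\tfrac12I(R;B|X).$$

By Lemma 4, the product of $\mathcal N'^{\otimes a}$ with $b$ noiseless qubit channels is nonredundant. Use $a$ copies of $\omega$ and maximally entangled inputs on the noiseless qubits. The two quantities in Lemma 7 become
$$aI(R;B|X)+2b\qquad\text{and}\qquad a\big(H(X|B)+I(R;W|X)\big),$$
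and both exceed $2ar$. Lemmas 7 and 3, with $\delta$ small, give uniformly binding protocols with exponentially small errors and rate arbitrarily close to $r$ per use of $\mathcal N'$.

To run such a protocol over $\mathcal N$, Alice applies $\mathcal C$ to each input. Condition (5) is preserved by letting the extractor first apply $\mathcal D$ to each input. Lemma 8 then replaces the noiseless qubits by entanglement of rate at most $E$. Channel uses that do not fill a block are ignored. If $E=0$, then $b=0$ and $K=1$. This proves the achievability statements of Theorem 1.

## VI. Converse of Theorem 1

Fix an $(n,k,K)$ protocol with errors $(\alpha,\beta,\gamma)$, and set
$$\kappa\triangleq2\big(\sqrt{\alpha+\gamma}+\beta\big)k+2 .$$

**Lemma 9.** Let Alice apply $\mathsf{Com}$ to half of $\Phi^{RM}$ and keep $R$. Let her then apply to each input a channel $\mathcal T$ satisfying $\mathcal N\circ\mathcal T=\mathcal N$. The state after the commit phase satisfies
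$$I(R;V)\le\kappa,\qquad I(R;VD)\ge2k-\kappa,\qquad I(R;VW^n)\ge2k-\kappa .\tag{13}$$

*Proof.* The state of $RVD$ is the same as in an honest execution. By hiding, the state of $RV$ is within $\beta$ of a product state. By correctness, the accepted output under an honest reveal has overlap at least $1-\alpha$ with $\Phi^{RM}$.

By (1), the ideal accepted output has overlap at least $1-\alpha-\gamma$. Since $\Lambda\le I$, this output is dominated by the $RM$ marginal produced by $\mathsf{Ext}$, which therefore has at least the same overlap.

The three bounds now follow from data processing and the continuity bound of [22]: states within $2\theta$ in trace norm have conditional entropies $H(R|Y)$ that differ by at most $2\theta\log|R|+2$. ∎

Let $\mathcal N'$, $\mathcal C$, and $\mathcal D$ be as in Section V-D. Take $\mathcal T$ to be $\mathcal D$, followed by the measurement of the block label, followed by $\mathcal C$.

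Consider the state just before $\mathcal C^{\otimes n}$ is applied, and let $X^n$ be the measured labels. Extend $D$ to a system $\tilde D$ that makes this state pure given $X^n$. Instead of $\mathcal C$ and $\mathcal N$, apply $V_{X_i}$ to the $i$th input, and denote the outputs by $B_i\tilde W_i$.

The resulting state is pure on $R\tilde DV\tilde W^n$ given $X^n$, and it has the honest marginal on $RVD$. The actual systems $VW^n$ can be produced from $X^nV\tilde W^n$ by a channel. Hence (13) gives $I(R;X^nV\tilde W^n)\ge2k-\kappa$. Conditional purity also gives
$$I(R;X^n\tilde D)=2H(R)-I(R;X^nV\tilde W^n)\le\kappa .\tag{14}$$

We first bound the information supplied by the environment:
$$\begin{aligned}
2k-2\kappa&\le I(R;X^n|V)+I(R;\tilde W^n|X^nV)\\
&\overset{(a)}\le H(X^n|V)+H(\tilde W^n|X^nV)+H(\tilde W^n|X^n\tilde D)\\
&\overset{(b)}\le\sum_{i=1}^n\Big[H(X_i|B_i)+H(\tilde W_i|X_iB_i)+H(\tilde W_i|X_i)\Big].
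\end{aligned}\tag{15}$$
Here (a) holds because $X^n$ is classical and, by conditional purity, $-H(\tilde W^n|X^nVR)=H(\tilde W^n|X^n\tilde D)$. Step (b) follows from strong subadditivity.

We next bound the information supplied by Bob's view:
$$\begin{aligned}
2k-2\kappa&\overset{(a)}\le I(R;V|X^n\tilde D)\\
&\overset{(b)}=H(V|X^n\tilde D)+H(V|X^n\tilde W^n)\\
&\overset{(c)}\le2\log K+\sum_{i=1}^n\Big[H(B_i|X_i)+H(B_i|X_i\tilde W_i)\Big].
\end{aligned}\tag{16}$$
Here (a) follows from (13) and (14), (b) from conditional purity, and (c) from strong subadditivity and $|E_B|\le K$.

The average over $i$ of the states of $X_iB_i\tilde W_i$ is the $XBW$ marginal of a state $\omega$ of the form (2). By (4) and concavity, (15) and (16) give, for this same $\omega$,
$$\frac{k-\kappa}n\le\min\Big\{\frac{\log K}n+\tfrac12I(R;B|X),\ \ \tfrac12H(X|B)+\tfrac12I(R;W|X)\Big\}.$$
When the errors vanish, $\kappa=o(k)+2$, and the converse follows.

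## VII. Classical Decommitments

A protocol has a *classical decommitment* if $\mathsf{Ver}$ begins by measuring $D$ in a fixed basis, so that the opening can be sent over a classical link. Let $Q^{\rm cl}_{\rm com}(E;\mathcal N)$ be the corresponding noninteractive capacity, and let $Q(\mathcal N)$ be the quantum capacity.

### A. Universal converse bound

**Theorem 2.** For every channel with input dimension $d$ and every $E\ge0$,
$$Q^{\rm cl}_{\rm com}(E;\mathcal N)\le\min\big\{Q_{\rm com}(E;\mathcal N),\ \tfrac13(\log d+E),\ E+Q(\mathcal N)\big\}.$$

*Proof.* The first bound holds by definition. For the others, we may assume that Alice measures $D$ as part of $\mathsf{Com}$. Apply Lemma 9 with $\mathcal T$ the identity. Then
$$\begin{aligned}
2k-2\kappa&\le I(R;D|V)\overset{(a)}\le I(D;RA^nE_B)\overset{(b)}\le H(RA^nE_B)\\
&=k+H(A^nE_B)-I(R;A^nE_B)\overset{(c)}\le\log(d^nK)-k+\kappa .
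\end{aligned}$$
Here (a) follows from the chain rule and data processing, and (b) holds because $D$ is classical. Step (c) follows from (13), since $VW^n$ is an isometric image of $A^nE_B$. Thus $3(k-\kappa)\le n\log d+\log K$.

Finally, (13) gives
$$k-\kappa\le-H(R|VD)=H(E_B|B^nD)-H(RE_B|B^nD)\le\log K+nQ(\mathcal N).$$
The last step holds because $-H(RE_B|B^nD)$ is an average, over the values of $D$, of coherent informations of $\mathcal N^{\otimes n}$. ∎

The factor three counts one qubit for the message and two bits for its key, as in the lower bound for the quantum one-time pad [23]. Binding forces all three into the channel inputs and Bob's share of the entanglement.

### B. Channels that attain the bound

**Theorem 3.** If $\mathcal S_q=\mathbb F_d^2$, then, for every $E\ge0$,
$$Q^{\rm cl}_{\rm com}(E;\mathcal N_q)\ge\min\Big\{\tfrac12H(Z|F),\ \tfrac13(\log d+E),\ E+[\log d-H(Z|F)]^+\Big\}.\tag{17}$$
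Equality holds if $Q(\mathcal N_q)=[\log d-H(Z|F)]^+$. It also holds if $E\ge\frac12\log d$, in which case the third term can be omitted.

*Proof.* The lower bound is proved in Appendix C. The equality statements follow from Theorem 2 and Corollary 2, since $E\ge\frac12\log d$ implies $\frac13(\log d+E)\le E$. ∎

The erasure channel has quantum capacity $[1-2\epsilon]^+\log d$ [24], which gives the following result.

**Corollary 4.** For $d$ a prime power, $0<\epsilon<1$, and $E\ge0$,
$$Q^{\rm cl}_{\rm com}(E;\mathcal E_{\epsilon,d})=\min\big\{\epsilon\log d,\ \tfrac13(\log d+E),\ E+[1-2\epsilon]^+\log d\big\}.$$

The same formula holds for every integer $d\ge2$, as explained at the end of Appendix C. At $E=0$ and $\epsilon=1/2$, the capacity is $\frac12\log d$ with a quantum decommitment and zero with a classical one.

## VIII. Concluding Remarks

We determined the noninteractive capacity of every finite-dimensional channel for commitment to quantum states, at every entanglement rate, when the decommitment is quantum. The rate is limited by what reaches the receiver and by what is lost to the environment, and the formula needs no regularization.

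For classical decommitments, we obtained the capacity in the cases listed in Theorem 3 and for all erasure channels. For other channels $\mathcal N_q$ with $E<\frac12\log d$, our bounds can differ when the quantum capacity exceeds the hashing rate. Interactive protocols and computationally efficient constructions are not treated here.

## Appendix A. Proof of Lemma 1

Among the block channels equivalent to $\mathcal N$, choose $\mathcal N'$ minimizing $\sum_x|A_x|^2$. Suppose that it is redundant, as witnessed by a channel $\mathcal T_x$ on the block $A_x$.

Let $\mathcal T$ measure the block label, apply $\mathcal T_x$ if the outcome is $x$, and measure the label again. Then $\mathcal N'\circ\mathcal T=\mathcal N'$. If $\mathcal T$ fixed every state on $A_x$, then the outputs of $\mathcal T_x$ would be supported on $A_x$, and $\mathcal T_x$ would be the inclusion. Hence the fixed points of $\mathcal T$ form a proper subspace of the block-diagonal operators.

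The limit $\mathcal P\triangleq\lim_m m^{-1}\sum_{j=1}^m\mathcal T^j$ is a channel that projects onto these fixed points, and $\mathcal N'\circ\mathcal P=\mathcal N'$. The fixed-point space of a channel has the form
$$0\oplus\bigoplus_y\mathcal L(A'_y)\otimes\tau_y$$
for some states $\tau_y$, where $\mathcal L(A'_y)$ is the full operator algebra on $A'_y$ [25].

Let $\mathcal C'$ measure $y$ on $\bigoplus_yA_y'$ and append $\tau_y$. Let $\mathcal D'$ apply $\mathcal P$ and discard the factor carrying $\tau_y$ in each block. Then $\mathcal C'\circ\mathcal D'=\mathcal P$, so $\mathcal N'\circ\mathcal C'$ is a block channel equivalent to $\mathcal N$. But $\sum_y|A'_y|^2<\sum_x|A_x|^2$, which contradicts minimality. ∎

## Appendix B. Proofs of Lemmas 5 and 6

For Lemma 5, let $a\triangleq|\hat A|$ and $\mathcal G\triangleq\operatorname{Tr}_{Y'}[G(\cdot)G^\dagger]$. Write
$$\Phi^{RM}\otimes\pi^{A_0}-\pi^R\otimes\pi^{MA_0}=\sum_jO_j\otimes X_j,$$
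where the $O_j$ are orthonormal operators on $R$. The $X_j$ are traceless, and $\sum_j\|X_j\|_2^2\le1/|A_0|$.

Unitary conjugation acts irreducibly on the traceless operators. By Schur's lemma,
$$\mathbb E\|\mathcal G(UX_jU^\dagger)\|_2^2\le\frac{\|X_j\|_2^2}{a^2-1}\sum_{i,i'}\|\mathcal G(|i\rangle\!\langle i'|)\|_2^2=\frac{a^2\|X_j\|_2^2}{a^2-1}\operatorname{Tr}\big[\mathcal G(\Phi)^2\big].$$
The operator $\mathcal G(\Phi)$ has trace at most one and has the same nonzero eigenvalues as $\operatorname{Tr}_Y[G\pi G^\dagger]$. Summing over $j$ and using $a^2/(a^2-1)\le2$ proves the lemma. ∎

For Lemma 6, let $G$ be an isometric extension of the channel with a sufficiently large environment. By Uhlmann's theorem and the Fuchs–van de Graaf inequality, $\pi^R\otimes\xi^Y$ has a purification whose squared distance from $G|\Phi\rangle$ is at most $\theta$. Its marginal on $R$ is $\pi$, so it equals $G_0|\Phi\rangle$ for an isometry $G_0$ that extends a constant channel.

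The eigenvalues of $(G-G_0)^\dagger(G-G_0)$ thus have mean at most $\theta$. At least half of them are at most $2\theta$. On the span of the corresponding eigenvectors, $\|G-G_0\|\le\sqrt{2\theta}$, and the claim follows. ∎

## Appendix C. Proof of the Lower Bound in Theorem 3

Fix $r>0$ below the right side of (17). Set $b\triangleq\lfloor\ell E/\log d\rfloor$ and $m\triangleq\lceil\ell r/\log d\rceil$. Let $\mathcal M$ consist of $\ell$ uses of $\mathcal N_q$ and $b$ noiseless qudits. Let $M$ consist of $m$ qudits, and let $J$ and $D$ each consist of $\ell+b-m$ qudits.

For each $\theta>0$ and large $\ell$, we construct a $\theta$-code for $\mathcal M$ in which $D$ holds a copy of the basis label of $J$. The honest decommitment in Lemma 3 is then classical. Measuring it before verification preserves correctness, and it preserves (5) once $\Lambda$ is dephased on $D$. Lemmas 3 and 8 then give (17).

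Since $\mathcal S_q=\mathbb F_d^2$, the channel $\mathcal N_q$ maps each $\mathsf W_u$ to $O_u^F\otimes\mathsf W_u$ with $O_u\ne0$. Hence $\mathcal M$ is injective, and (C4) holds for every isometry $S$.

For the other conditions, let $U$ be a Clifford unitary that implements a uniformly random symplectic transformation. Such a transformation maps each nonzero vector to a uniformly random nonzero vector. Therefore, any fixed set of coordinates of the index of $U^\dagger(\mathsf W_z\otimes I)U$ is a two-universal hash of $z\in\mathbb F_d^{2\ell}$.

We use two standard properties of a two-universal hash of $Z^\ell$ with $\ell a+o(\ell)$ output bits [26]. Both hold with vanishing error on average over the hash.

- If $a<H(Z|F)$, the hash is uniform and independent of $F^\ell$.
- If $a>H(Z|F)$, then $Z^\ell$ can be recovered from the hash and $F^\ell$.

**Case $H(Z|F)\le\log d$.** Let $U$ act on all $\ell+b$ qudits, and define
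$$S\big(|\psi\rangle|j\rangle\big)\triangleq U\big(|\psi\rangle|j\rangle\big)\otimes|j\rangle^D .$$
Condition (C2) holds exactly. After the error $\mathsf W_z$, applying $U^\dagger$ gives $\mathsf W_{u(z)}|\psi\rangle\otimes|j+s(z)\rangle$ up to a phase. Here $u$ and $s$ are hashes with rates $2r<H(Z|F)$ and $\log d+E-r>H(Z|F)$, respectively. Fix $U$ for which both hashing errors vanish.

A decoder that measures $j$ learns $s(Z^\ell)$, recovers $Z^\ell$, and corrects the message. This gives (C1). If $j$ is uniform and unknown, then $j+s(Z^\ell)$ is independent of $(F^\ell,Z^\ell)$, and $u(Z^\ell)$ acts as a nearly uniform one-time pad. This gives (C3).

**Case $H(Z|F)>\log d$.** For large $\ell$, we have $m\le b$ and $2m\le\ell+b-m$. Let $U$ act on the $\ell$ noisy qudits and on $b-m$ of the noiseless ones. Let $[j]$ denote the first $2m$ symbols of $j$, and define
$$S\big(|\psi\rangle|j\rangle\big)\triangleq\mathsf W_{[j]}|\psi\rangle\otimes U|j\rangle\otimes|j\rangle^D,$$
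where the first factor occupies the remaining $m$ noiseless qudits. Conditions (C1) and (C2) hold exactly.

Apart from the padded message, Bob's view is equivalent to $F^\ell$ and $y\triangleq j+s(Z^\ell)$, where $s$ is the shift part of the conjugated error. The variable $y$ is independent of $(F^\ell,Z^\ell)$, and $[j]=[y]-[s(Z^\ell)]$. Since $[s(\cdot)]$ is a hash of rate $2r<H(Z|F)$, the pad is nearly uniform given $(F^\ell,y)$ for some $U$. This gives (C3). ∎

**Erasure channels of arbitrary dimension.** Write $d=\prod_id_i$ with each $d_i$ a prime power, and factor the input accordingly. Assign to the $i$th factor the fraction $\log d_i/\log d$ of both $r$ and $E$. The above construction gives an inner code for each $\mathcal E_{\epsilon,d_i}$.

The factors are erased simultaneously rather than independently. Given the erasure pattern, however, their errors are independent. The decoding and hashing errors above are averages over that pattern, so they add, and the product of the inner codes satisfies (C1)–(C3) with vanishing error. It satisfies (C4) by injectivity.

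Its message system is a product of systems of prime-power dimension. Lemma 3 applies with the product of their outer stabilizer codes, which has distance greater than $6t$ and at least the rate required there. The lower bound in Corollary 4 therefore holds for every $d\ge2$, and Theorem 2 gives the matching converse.
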